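# Limits of Concave Relaxations and Rounding for Optimal Experimental Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, what can be gained by changing the continuous relaxation when $n$ multiresponse experiments on $m\ge n$ parameters are selected by rounding. The objective is the trace of the $p$-th power of the information matrix, where $0\le p<1$ and $p=0$ gives the rank. We consider every relaxation, fixed before the instance, which attaches $N$ real features to each experiment and maximizes an upper semicontinuous quasi-concave function of their weighted mean. For some instance and some optimal continuous design, no exact design in the support achieves more than a fraction
$$O(\log^2N\log^2m)\cdot\max\{(n/m)^{1-p},\,n^{-(1-p)^2}\}$$
of the optimum. With $O(m^2\log m)$ features, pipage rounding attains this maximum up to a factor $O(\log m)$. For the rank and Borel features, even $R$ adaptively chosen relaxations guarantee only a fraction $O(\log N\log m)(R/n+n/m)$.

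*Keywords:* Optimal design of experiments, Kiefer's $p$-criterion, Continuous relaxations, Randomized rounding, Sign-rank.

## 1 Introduction and statement of the problem

The theory of optimal design asks which measurements should be made in order to learn a vector $\theta\in\mathbb R^m$. In the multiresponse linear model, experiment $i\in[s]:=\{1,\dots,s\}$ returns a noisy value of $A_i\theta$. It contributes the information matrix $M_i=A_i^TA_i$, an element of the positive semidefinite cone $\mathbb S_m^+$. For a budget $n$ which may be too small to identify $\theta$, Bouhtou, Gaubert and Sagnol [3] studied the problem
$$\mathrm{OPT}:=\max_{S\subseteq[s],\ |S|\le n}\varphi_p(S),\qquad \varphi_p(S):=\operatorname{trace}\Big(\sum_{i\in S}M_i\Big)^p, \tag{$P_p$}$$
where $\operatorname{trace}M^0$ means $\operatorname{rank}M$.

They showed that $\varphi_p$ is nondecreasing and submodular, so that the greedy algorithm has factor $1-1/e$. They also showed that rounding the continuous $D$-optimal design has factor $n/s$ for $(P_0)$, and that their analysis is almost tight. Sagnol [13] obtained $(n/s)^{1-p}$ for $(P_p)$, under restrictions on $n$, $s$ and $p$.

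These results leave open whether a better relaxation would remove the loss. For diagonal matrices it does: a concave function of $m$ linear statistics of the design can be rounded with factor $1-1/e$ for $(P_0)$ [1]. Constant factors are also known for single-response $D$-optimal design [15]. This article answers the question for the following class of relaxations.

Throughout, $1\le n\le m$, $m\ge2$ and $0\le p<1$. An *instance* is a list of $s\ge n$ matrices of $\mathbb S_m^+$ with nonsingular sum, scaled so that $\max_i\lambda_{\max}(M_i)=1$.

**Definition 1.1** A *relaxation of dimension $N$* consists of an arbitrary map $T:\mathbb S_m^+\to\mathbb R^N$ and an upper semicontinuous quasi-concave function $\Phi:\mathbb R^N\to\mathbb R\cup\{-\infty\}$. Both may depend on $m,n,p$, but not on the instance. The relaxed problem is
$$\max\Big\{\Phi\Big(\frac1n\sum_iw_iT(M_i)\Big):\ w\in[0,1]^s,\ \sum_iw_i=n\Big\}.\tag{1}$$
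The relaxation has *rounding factor* $\alpha$ if, for every instance and every optimal $w^*$, the support of $w^*$ contains a set $S$ with $|S|\le n$ and $\varphi_p(S)\ge\alpha\,\mathrm{OPT}$.

The classical criteria use $T(M)=M$, with $\Phi=-\infty$ outside $\mathbb S_m^+$. The definition also allows ranks, spectral projectors, minors and tensor powers as features. It places no limit on the time needed to compute $T$, $\Phi$ or $S$. We set
$$\rho:=\max\{(n/m)^{1-p},\,n^{-(1-p)^2}\},\qquad k:=\lceil\log_3(8N+8)\rceil,\qquad d:=k\lceil\log_2m\rceil .$$

In Section 2 we obtain the factor $\Omega(\rho/\log m)$ in dimension $O(m^2\log m)$. Our main result, Theorem 3.6, states that no relaxation of dimension $N$ has a factor above $8000\,d^2\rho$. In particular, when $n\ge\sqrt m$, the $D$-optimal design is as good a guide to the rank as any relaxation of polynomial dimension, up to logarithmic factors. In Section 4 we show, for the rank, that solving a short adaptive sequence of relaxations helps little.

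The number $s$ of experiments in our examples grows with $N$, so the bounds are expressed in terms of $m$. They do not cover features randomized after the instance is fixed. Nor do they cover relaxations whose constraints are built from all the matrices jointly, such as fractional subspace packing [8].

## 2 Two relaxations and their pipage rounding

In this section we prove the positive results. We use standard facts of matrix analysis [2] and two inequalities on $\mathbb S_m^+$:
$$\operatorname{trace}(X+X')^p\le\operatorname{trace}X^p+\operatorname{trace}X'^p,\qquad \operatorname{trace}X^p\le(\operatorname{rank}X)^{1-p}(\operatorname{trace}X)^p.\tag{2}$$
The first is a case of the matrix inequality of [3], and the second is Hölder's inequality.

Let $F_p(w)$ be the expectation of $\varphi_p$ on a set which contains each $i$ independently with probability $w_i$. Since $\varphi_p$ is submodular, pipage rounding [1,5] turns any feasible $w$ into a random $n$-subset $S$ of its support with $\mathbb E\varphi_p(S)\ge F_p(w)$. It thus suffices to bound $F_p(w^*)$ from below.

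**Lemma 2.1** *Let $Z=\sum_iw_iM_i$, and let $C\succ0$ satisfy $M_i\preceq C$ for all $i$. Then $F_p(w)\ge\operatorname{trace}Z(Z+C)^{p-1}$.*

**Proof.** Let $X$ be the random information matrix, and $X_{-i}$ the same sum without experiment $i$. For $\varepsilon>0$,
$$F_p(w)\ge\mathbb E\operatorname{trace}X(X+\varepsilon I)^{p-1}=\sum_iw_i\,\mathbb E\operatorname{trace}M_i(M_i+X_{-i}+\varepsilon I)^{p-1}.$$
The function $x^{p-1}$ is operator convex and operator decreasing, and $M_i+\mathbb EX_{-i}\preceq C+Z$. The sum is therefore at least $\operatorname{trace}Z(Z+C+\varepsilon I)^{p-1}$. Let $\varepsilon\to0$. $\square$

*Kiefer's relaxation* has $T(M)=M$, with $\Phi(Z)=\operatorname{trace}Z^p$ if $p>0$ and $\Phi(Z)=(\det Z)^{1/m}$ if $p=0$. We first give it a guarantee which does not depend on $s$.

**Proposition 2.2** *Every optimal solution of Kiefer's relaxation satisfies $F_p(w^*)\ge\frac16(n/m)^{1-p}\,\mathrm{OPT}$.*

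**Proof.** Put $Z=\sum_iw_i^*M_i$. This matrix is nonsingular. For $p=0$, the reason is that the uniform design has positive determinant. For $p>0$, if $Z$ were singular, a step of length $\varepsilon$ towards the uniform design would gain $\Omega(\varepsilon^p)$ and lose $O(\varepsilon)$.

Let $\phi=\operatorname{trace}Z^p\ge\mathrm{OPT}$ and $g_i=\operatorname{trace}Z^{p-1}M_i$, so that $\sum_iw_i^*g_i=\phi$. If $w_i^*<1$, optimality gives $g_i\le g_j$ for all $j$ in the support, and hence $g_i\le\phi/n$.

Denote by a bar the compression to the eigenspaces of $Z$ whose eigenvalue $z$ satisfies $z^p\ge\phi/(2m)$. Then $\operatorname{trace}\bar Z^p\ge\phi/2$. If $w_i^*<1$, then
$$\operatorname{trace}\bar Z^{-1}\bar M_i\le(2m/\phi)\,g_i\le2m/n .$$
If $w_i^*=1$, then $\bar M_i\preceq\bar Z$. In both cases $\bar M_i\preceq(2m/n)\bar Z$. Compression does not increase $\operatorname{trace}X^p$, so Lemma 2.1 gives $F_p(w^*)\ge(1+2m/n)^{p-1}\phi/2$. $\square$

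The second relaxation sorts the responses by magnitude. Let $J=\lceil\log_2(2nm)\rceil$. For $0\le j<J$, let $P_j(M)$ be the spectral projector of $M$ on the eigenvalues $\lambda>0$ with $2^{-j-1}<\lambda^p\le2^{-j}$. We take these projectors as features, so that $N=Jm(m+1)/2$, and we maximize
$$\Psi(w)=\sum_j2^{-j}\operatorname{trace}\omega(Z_j),\qquad Z_j=\sum_iw_iP_j(M_i),\qquad\omega(x)=x(1+x)^{p-1}.$$
This criterion is concave, because $\omega''(x)=(p-1)(2+px)(1+x)^{p-3}\le0$.

**Proposition 2.3** *Every maximizer of $\Psi$ satisfies $F_p(w^*)\ge\frac1{16J}\,n^{-(1-p)^2}\,\mathrm{OPT}$.*

**Proof.** For all $j$ and $S$ we have $\varphi_p(S)\ge2^{-j-1}\operatorname{trace}(\sum_{i\in S}P_j(M_i))^p$. Lemma 2.1 with $C=I$ gives $F_p(w)\ge2^{-j-1}\operatorname{trace}\omega(Z_j)$. Averaging over $j$, we get $F_p(w)\ge\Psi(w)/(2J)$.

Next, let $X$ be a sum of $n$ orthogonal projectors, and put $V=\operatorname{trace}\omega(X)$. The eigenvalues $x\ge1$ contribute at most $2V$ to $\operatorname{trace}X^p$. Those in $(0,1)$ have sum at most $2V$. Since $X\preceq nI$, their number is at most
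$$\operatorname{rank}X\le\operatorname{trace}X\le2n^{1-p}V.$$
Hölder's inequality now gives $\operatorname{trace}X^p\le4n^{(1-p)^2}V$.

Let $S^*$ be an optimal design of size $n$. The eigenvalues of its matrices which are ignored by all the $P_j$ satisfy $\sum\lambda^p\le nm2^{-J}\le1/2\le\mathrm{OPT}/2$. By (2),
$$\tfrac12\mathrm{OPT}\le\sum_j2^{-j}\operatorname{trace}\Big(\sum_{i\in S^*}P_j(M_i)\Big)^p\le4n^{(1-p)^2}\Psi(\mathbf 1_{S^*})\le4n^{(1-p)^2}\Psi(w^*).\qquad\square$$

## 3 Approximation factor of an arbitrary relaxation

We now show that one of the two previous relaxations is always nearly the best possible. We construct families of highly redundant experiments. For one of them, every half-space of $\mathbb R^N$ which contains the features of the family also contains those of a good design. This design can then be added to the instance without changing the continuous optimum.

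This amounts to a lower bound on the sign-rank of a partial matrix. We follow the strategy of Razborov and Sherstov [12], who combined Forster's theorem [7] with distributions that low-degree polynomials cannot distinguish. Our use of many independent blocks is analogous to the gapped majority of Bouland et al. [4]. The geometric construction is designed to give the exact exponents. Communication lower bounds for the dimension of a sum of subspaces appear in [14], but they concern finite fields and do not address real features of unlimited precision.

Put $r=32d$ and $l=\lfloor m/(2n)\rfloor$. Let $\tau$ be a parameter such that
$$\tau\le1/100,\qquad\tau l\ge3d,\tag{3}$$
and put $\eta=\tau/(4d^2)$. Note that (3) implies $l\ge300d$ and $6/\tau\le m$.

Partition $[m]$ into blocks $B_1,\dots,B_l$ of sizes $q_b\ge2n$, and write $v_b$ for the restriction of $v\in\mathbb R^m$ to $B_b$. A vector with nonzero blocks defines an experiment with $l$ responses, whose information matrix is the projector
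$$M(v)=\bigoplus_{b=1}^l\frac{v_bv_b^T}{\|v_b\|^2}.$$
A *frame* $Y$ is a list of subspaces $Y_b\subseteq\mathbb R^{B_b}$, and its *width* is $\max_b\dim Y_b$. We say that:

- $v$ is *close* to $Y$ if $v_b\notin Y_b$ for at most $4\tau l$ blocks;
- $v$ is *far* from $Y$ if $\operatorname{dist}(v_b,Y_b)^2\ge\frac\eta4\|v_b\|^2$ for at least $l/48$ blocks.

**Lemma 3.1** *Let $X=M(v^1)+\dots+M(v^n)$.*

*(i) If all the $v^j$ are close to one frame of width at most $r$, then $\operatorname{trace}X^p\le nl\big((r/n)^{1-p}+4\tau\big)$.*

*(ii) If each $v^j$ is far from the frame spanned by the blocks of $v^1,\dots,v^{j-1}$, then $\operatorname{trace}X^p\ge nl(\eta/4)^p/48$.*

**Proof.** (i) The terms with $v_b^j\in Y_b$ add up to a matrix of rank at most $rl$ and trace at most $nl$. The sum of the other terms has rank and trace at most $4\tau ln$. Apply (2).

(ii) By Gram–Schmidt, the Gram matrix of the normalized vectors $v_b^1,\dots,v_b^n$ is $L^TL$ with $L$ triangular. The entry $L_{jj}$ is the distance from the $j$-th of these vectors to the span of its predecessors. Weyl's inequality between eigenvalues and singular values [2] gives $\operatorname{trace}(L^TL)^p\ge\sum_{L_{jj}\ne0}L_{jj}^{2p}$, and this is immediate for $p=0$. Sum over the blocks. $\square$

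We draw frames and vectors as follows. A *pattern* is a pair $y=(\sigma,\pi)$ with $\sigma\in\{\pm1\}^m$ and $\pi:[m]\to[r]$. Its frame $Y(y)$ has width at most $r$ and is given by
$$Y_b(y)=\{(\sigma_ia_{\pi(i)})_{i\in B_b}:\ a\in\mathbb R^r\}.$$
A probability measure $\mu$ on $[0,1]$ defines a law $\mathbb P_\mu$ of pairs $(y,v)$ with $v\in\{\pm1\}^m$. The pattern $y$ is uniform. Then, independently in each block:

1. draw $u$ from $\mu$, and draw $a$ uniformly in $\{\pm1\}^r$;
2. set $v_i=\sigma_ia_{\pi(i)}$;
3. replace each $v_i$, independently with probability $u$, by a fresh uniform sign.

We write $\delta_u$ for a Dirac mass and set $\mu^t=(1-t)\mu+t\delta_1$. Under $\mathbb P_{\delta_1}$, the vector $v$ is uniform and independent of $y$.

**Lemma 3.2** *The following hold conditionally on any pattern $y$.*

*(i) If $\mu((0,1])\le2\tau$, then $v$ is close to $Y(y)$ with probability at least $1-4^{-d}$.*

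*(ii) If $\eta n\ge1$, $\mu$ is supported on $[\eta,1]$, and $U$ is a frame of width at most $n$, then $v$ is far from $U$ with probability at least $1-4^{-d}$.*

**Proof.** (i) A block with $u=0$ lies in $Y_b(y)$. By Chernoff's bound, the failure probability is at most $e^{-2\tau l/3}\le4^{-d}$.

(ii) Fix a block, together with its $u$ and $a$. Let $Q$ be the projector onto $U_b^\perp$, so that $\operatorname{trace}Q\ge q_b/2\ge n$. Write $v_b=z+\zeta$, where $\zeta$ holds the fresh signs and $z$ the other entries. The entries of $\zeta$ are independent and symmetric, with second and fourth moments equal to $u$. Hence $W=\|Q\zeta\|^2$ satisfies
$$\mathbb EW=u\operatorname{trace}Q\ge\eta q_b/2\ge1,\qquad \operatorname{Var}W=u(1-u)\sum_iQ_{ii}^2+2u^2\sum_{i\ne j}Q_{ij}^2\le2\,\mathbb EW .$$
Thus $\mathbb EW^2\le3(\mathbb EW)^2$, and the Paley–Zygmund inequality gives $W\ge\eta q_b/4$ with probability at least $1/12$.

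The vectors $z\pm\zeta$ are equally likely, and one of them satisfies $\|Q(z\pm\zeta)\|^2\ge W$. Each block therefore meets the distance condition with probability at least $1/24$. The blocks are independent given $y$, so the failure probability is at most $e^{-l/192}\le4^{-d}$. $\square$

The next lemma is a moment-matching argument of a standard type (see e.g. [17]).

**Lemma 3.3** *There are probability measures $\mu_0$ on $[0,1]$ and $\mu_1$ on $[\eta,1]$ with the same moments up to order $2d$, such that $\mu_0((0,1])\le\tau$.*

**Proof.** We look for $\mu_0=(1-\tau)\delta_0+\tau\nu$, where $\nu$ is a probability measure on $[0,1]$. The possible moment vectors of $\mu_0$ and of $\mu_1$ form two compact convex sets. If they were disjoint, some nonconstant polynomial $P$ of degree at most $2d$ would satisfy
$$\min_{[\eta,1]}P>(1-\tau)P(0)+\tau\max_{[0,1]}P.$$
Normalize it so that $P([0,1])=[0,1]$. Then $P>\tau$ on $[\eta,1]$, and $P$ vanishes somewhere in $[0,\eta]$. Markov's inequality for polynomials gives $|P'|\le4d^2$ on $[0,1]$. Hence $P(\eta)\le4d^2\eta=\tau$, a contradiction. $\square$

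**Lemma 3.4** *Let $K(y,v)=\langle f(y),g(v)\rangle$, where $f$ and $g$ take values in the unit ball of a Euclidean space. Let $\mu_0,\mu_1$ be probability measures on $[0,1]$ with the same moments up to order $2d$. If*
$$\mathbb E_{\mu_0^t}K\le4^{-d}\quad\text{and}\quad\mathbb E_{\mu_1^t}K\ge-4^{-d}\qquad\text{for all }t\in[0,\tau],$$
*then $\mathbb E_{\delta_1}K<1/(2N+2)$.*

**Proof.** Expand $g=\sum_I\hat g_I\chi_I$ in the orthonormal basis $\chi_I(v)=\prod_{i\in I}v_i$, and put $I_b=I\cap B_b$. We have
$$\mathbb E_{\mu^t}[\chi_I(v)\mid y]=\psi_I(y)\prod_{b:\,|I_b|>0}\Big((1-t)\int(1-u)^{|I_b|}d\mu(u)\Big),\tag{4}$$
where $\psi_I(y)=\chi_I(\sigma)\prod_b\mathbb E_a\prod_{i\in I_b}a_{\pi(i)}$. Each expectation over $a$ equals $0$ or $1$. With $\bar a=(a_1+\dots+a_r)/r$, it follows that
$$\mathbb E\,\psi_I\psi_{I'}=0\quad(I\ne I'),\qquad\mathbb E\,\psi_I^2=\prod_b\mathbb E\,\bar a^{|I_b|}.\tag{5}$$
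In particular, $\psi_I=0$ unless every $|I_b|$ is even. In that case, if $|I|\ge2j$ and $1\le j\le d$, Hölder's inequality and $|\bar a|\le1$ give
$$\mathbb E\psi_I^2\le\mathbb E\bar a^{|I|}\le\mathbb E\bar a^{2j}\le(2j-1)!!\,r^{-j}\le16^{-j}.$$

Put $c_I=\langle\mathbb E[f\psi_I],\hat g_I\rangle$. Bessel's inequality gives $\sum_{\psi_I\neq0}\|\mathbb E[f\psi_I]\|^2/\mathbb E\psi_I^2\le1$, and we also have $\sum_I\|\hat g_I\|^2\le1$. By Cauchy–Schwarz,
$$\sum_{|I|\ge2j}|c_I|\le4^{-j}\qquad(0\le j\le d).\tag{6}$$

The expectation $\mathbb E_{\mu^t}K$ is the sum of the $c_I$, weighted by the products in (4). Keeping only the terms with $|I|<2d$ changes it by at most $4^{-d}$. What remains is a polynomial
$$P(t)=\sum_{j<d}\gamma_j(1-t)^j,$$
which is the same for $\mu_0$ and $\mu_1$. A nonzero term meeting $j$ blocks has $|I|\ge2j$, so (6) gives $|\gamma_j|\le4^{-j}$. Moreover $P(1)=\mathbb E_{\delta_1}K$, and the hypothesis gives $|P|\le2\cdot4^{-d}\le2m^{-2k}$ on $[0,\tau]$.

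Interpolate $P$ at the $k$ points $i\tau/k$, $0\le i<k$. The absolute values at $1$ of the Lagrange polynomials have sum at most
$$\sum_{i=0}^{k-1}\frac{(k/\tau)^{k-1}}{i!\,(k-1-i)!}\le(6/\tau)^k\le m^k.$$
The interpolation error at $1$ is at most
$$\max_{[0,1]}\frac{|P^{(k)}|}{k!}\le\sum_{j\ge k}\binom jk4^{-j}=\frac43\,3^{-k}.$$
Therefore $P(1)\le2m^{-k}+\frac433^{-k}<4\cdot3^{-k}\le1/(2N+2)$. $\square$

We now use Forster's theorem [7]. Consider a finite family of at least $D$ vectors $x\in\mathbb R^D$, any $D$ of which are linearly independent. The theorem provides an invertible matrix $A$ such that the unit vectors $g=Ax/\|Ax\|$ satisfy $\mathbb E\,gg^T=I/D$, where the average is uniform over the family.

**Proposition 3.5** *Assume (3) and $\eta n\ge1$. For every map $x:\{\pm1\}^m\to\mathbb R^N$, there is a pattern $y$ with the following property. Let $h$ be an affine function with $h(x(v))<0$ for all $v$ close to $Y(y)$. Then, for every frame $U$ of width at most $n$, some $v$ far from $U$ satisfies $h(x(v))\le0$.*

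**Proof.** Suppose not. Then each $y$ has a frame $U(y)$ of width at most $n$ and a vector $f(y)\in\mathbb R^{N+1}$ such that, with $g(v)=(x(v),1)$, the product $K(y,v)=\langle f(y),g(v)\rangle$ is negative for $v$ close to $Y(y)$ and positive for $v$ far from $U(y)$.

These finitely many strict inequalities survive a small perturbation which puts the $2^m\ge N+1$ vectors $g(v)$ in general position. Apply Forster's matrix $A$ to $g$, apply $A^{-T}$ to $f$, and normalize all the vectors. The signs are preserved, and now $|K|\le1$ and $\mathbb E_{\delta_1}K^2=1/(N+1)$. By Lemma 3.2(ii),
$$\mathbb E_{\delta_1}K\ge\mathbb E_{\delta_1}|K|-2\cdot4^{-d}\ge\frac1{N+1}-2\cdot4^{-d}>\frac1{2N+2}.$$

Take $\mu_0,\mu_1$ from Lemma 3.3. For $t\le\tau$, the measure $\mu_0^t$ satisfies the assumption of Lemma 3.2(i), and $\mu_1^t$ satisfies that of Lemma 3.2(ii). The hypothesis of Lemma 3.4 therefore holds, and its conclusion contradicts the last display. $\square$

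A *hemispace* is a convex set whose complement is convex. By Kakutani's lemma [9], if $C$ and $L$ are disjoint convex sets, some hemispace contains $C$ and misses $L$.

**Theorem 3.6 (Limit of the rounding factor)** *For every relaxation of dimension $N$, there are an instance made of at most $n(N+2)+m$ rational orthogonal projectors and an optimal solution $w^*$ of (1) such that*
$$\varphi_p(S)\le8000\,d^2\rho\cdot\mathrm{OPT}$$
*for every set $S$ of at most $n$ experiments in the support of $w^*$. The vector $w^*$ remains optimal if the constraints $w_i\le1$ are removed.*

**Proof.** Put $\beta=\max\{n/m,\,n^{p-1}\}$, so that $\rho=\beta^{1-p}\ge\beta$, and take $\tau=32d^2\beta$. If $\tau>1/100$, the claimed factor exceeds $1$, and $n$ copies of the identity matrix will do. Otherwise $l\ge m/(4n)$, so (3) holds. Moreover $\eta=8\beta\ge1/n$.

Apply Proposition 3.5 to $x(v)=T(M(v))$, and let $y$ be the resulting pattern. Let $C$ be the convex hull of the $x(v)$ over the sign vectors $v$ close to $Y(y)$, and let $z^*$ maximize $\Phi$ on $C$. The convex set $\{\Phi>\Phi(z^*)\}$ misses $C$. Hence there is a hemispace $H\supseteq C$ on which $\Phi\le\Phi(z^*)$.

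The points $x(v)$ inside $H$ and those outside $H$ are finite sets with disjoint convex hulls. So some affine function is negative on the former and positive on the latter. By Proposition 3.5, we can choose successively $v^1,\dots,v^n$ with $x(v^j)\in H$, each far from the frame spanned by its predecessors.

By Carathéodory's theorem, $z^*=\sum_v\alpha_vx(v)$ is a convex combination involving at most $N+1$ close vectors. The instance consists of:

- $n$ copies of each of these $M(v)$, every copy receiving the weight $\alpha_v$ in $w^*$;
- the matrices $M(v^1),\dots,M(v^n)$, with weight $0$;
- at most $m$ further matrices of close vectors, with weight $0$, which make the total sum nonsingular. They exist because any one block of a close vector can be chosen freely.

All the features lie in $H$, and the mean feature of $w^*$ is $z^*$. Thus $w^*$ is optimal, with or without the upper bounds. For $S$ in its support, Lemma 3.1 gives
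$$\varphi_p(S)\le nl\,(32d\beta+128d^2\beta)\le160\,d^2\beta\,nl,\qquad\mathrm{OPT}\ge nl\,\beta^p/48 .$$
The ratio is at most $7680\,d^2\beta^{1-p}$. $\square$

The support of $w^*$ has at least $n$ elements, so the theorem applies to both roundings studied in [3]. Together with Section 2, it gives the following.

**Corollary 3.7** *For $N\ge Jm(m+1)/2$, the best rounding factor in dimension $N$ lies between $\rho/(16J)$ and $8000\,d^2\rho$. Kiefer's relaxation is within $O(d^2)$ of the best whenever $m\le n^{2-p}$. For fixed $p$ and $n=\lceil m^{1/(2-p)}\rceil$, a constant factor requires*
$$\log N=\Omega\big(m^{(1-p)^2/(4-2p)}/\log m\big).$$

**Remark 3.8** The construction also gives an integrality gap, which does not depend on the choice among optimal solutions. Suppose that the objective of (1) is at least $\varphi_p$ on designs of size $n$. After deleting $M(v^1),\dots,M(v^n)$, the relaxed value is still $\Phi(z^*)\ge nl\beta^p/48$, while all the remaining vectors are close to $Y(y)$. The gap is therefore at least $1/(8000\,d^2\rho)$.

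**Remark 3.9** Some dependence on $N$ is necessary, by the exterior algebra argument of Lovász [10]. For $p=0$, take $T(M)=\bigoplus_j\Lambda^jM$ and $\Phi(Z)=\operatorname{trace}Z^{1/2}$. As in Proposition 2.2, the optimal mean has the same range as $\sum_iT(M_i)$. If $Q$ projects onto $\ker X$, then adding $M$ to $X$ raises the rank by at least $j$ exactly when $\operatorname{trace}(\Lambda^jQ\,\Lambda^jM)>0$. Each experiment of an optimal design can thus be dropped or exchanged for one in the support, without loss. The rounding factor is $1$, with $N\le4^m$.

## 4 Sequential relaxations and the greedy algorithm

One may try to escape Theorem 3.6 by solving a first relaxation, using its solution to reweight the experiments or to change the basis, and solving again. We now treat such methods for Problem $(P_0)$.

**Definition 4.1** An *$R$-round scheme of dimension $N$* chooses $R$ relaxations of dimension $N$ in turn, each with a Borel feature map. After each choice it receives an optimal solution of (1) on the whole instance. Each choice is an arbitrary deterministic function of the earlier solutions, including the matrices in their supports. The scheme returns at most $n$ experiments from the union of the supports.

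We keep the notation of Section 3. A set $\mathcal U$ of vectors with nonzero blocks is *thick* if it is Borel, has positive Lebesgue measure, and is invariant under multiplication of the blocks by nonzero scalars. The next lemma shows that a thick set of experiments survives each round.

Its proof uses Tyler's theorem [16] (see also [6, Section 4]). This states that the conclusion of Forster's theorem holds for every probability measure on $\mathbb R^D$ which gives zero mass to all proper linear subspaces.

**Lemma 4.2** *Assume (3). Let $\mathcal U$ be thick, let $T$ be Borel, and put $x(v)=T(M(v))$. There is a set $F\subseteq\mathcal U$ of at most $N+1$ vectors, all close to one frame of width at most $r$, such that every hemispace containing $x(F)$ contains $x(\mathcal U')$ for some thick $\mathcal U'\subseteq\mathcal U$.*

**Proof.** Let $\mathcal A$ be an affine subspace of minimal dimension whose preimage in $\mathcal U$ has positive measure, and replace $\mathcal U$ by this preimage. Then discard the null set of those $v$ for which some neighbourhood of $x(v)$ has a null preimage in $\mathcal U$. The set $\mathcal U$ is still thick.

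It suffices to find close vectors whose features affinely span $\mathcal A$. Indeed, let $H\supseteq x(F)$ be a hemispace. If $H\supseteq\mathcal A$, take $\mathcal U'=\mathcal U$. Otherwise, some nonconstant affine function $h$ on $\mathcal A$ is nonpositive on $H\cap\mathcal A$ and nonnegative on $\mathcal A\setminus H$. Since $x(F)$ spans $\mathcal A$, the function $h$ is negative at a point of $x(F)$. The set $\mathcal U'=\{v\in\mathcal U:h(x(v))<0\}$ is then thick, and it is mapped into $H$.

The existence of such a spanning set is unaffected by an invertible block-diagonal change of the variable $v$. We use this to give $\mathcal U$ standard Gaussian measure at least $1/2$. In the affine chart where the first coordinate of each block is $1$, let $z_0$ be a Lebesgue density point of $\mathcal U$. The maps $z\mapsto z_0+\varepsilon z$ are induced by invertible block-diagonal matrices. A Gaussian vector has an absolutely continuous law in this chart, so its image lies in $\mathcal U$ with probability tending to $1$ as $\varepsilon\to0$.

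Identify $\mathcal A$ with an affine hyperplane of $\mathbb R^D$ avoiding the origin, where $D\le N+1$. By minimality of $\mathcal A$, Tyler's theorem applies to the law of $x(v)$ for a Gaussian $v$ conditioned on $\mathcal U$. Let $g(v)$ be the resulting unit vector, and put $g=0$ outside $\mathcal U$. Then $\mathbb E\,gg^T\succeq I/(2D)$.

We now use a Gaussian version of the law $\mathbb P_{\delta_0^t}$, which we denote by $\mathbb P_t$. The pattern $y$ consists of independent standard Gaussian vectors $y^1,\dots,y^r\in\mathbb R^m$, and $Y_b(y)$ is the span of the $y_b^j$. Independently in each block, $v_b$ is a fresh standard Gaussian vector with probability $t$. Otherwise $v_b=r^{-1/2}\sum_ja_jy_b^j$, with $a$ uniform in $\{\pm1\}^r$. The marginal law of $v$ is standard Gaussian for every $t$.

Lemma 3.4 holds for this law, with $\mu_0=\mu_1=\delta_0$. To see this, take for $\chi_I$ the orthonormal Hermite polynomials, let $|I_b|$ be the degree of $\chi_I$ in block $b$, and put $\psi_I=\mathbb E_0[\chi_I\mid y]$. Then (4) is immediate. Two sign vectors $a,a'$ produce standard Gaussian blocks with coordinatewise correlation $\langle a,a'\rangle/r$, which is distributed as $\bar a$. The orthogonality relations of Hermite polynomials therefore give (5). The rest of the proof used only (4) and (5), and the infinite sums converge by (6).

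Consider the matrix
$$G(y)=\mathbb E_\tau\big[g(v)g(v)^T\,\mathbf 1\{v\text{ is close to }Y(y)\}\ \big|\ y\big].$$
If $G(y)$ is nonsingular for some $y$, then $D$ close vectors of $\mathcal U$ have linearly independent images under $g$, and we are done. Otherwise, let $\Pi(y)\ne0$ be the projector onto $\ker G(y)$, which is a Borel function of $y$. With the Frobenius inner product, set
$$K(y,v)=\big\langle\Pi(y)/\|\Pi(y)\|_F,\ g(v)g(v)^T\big\rangle\in[0,1].$$

Under $\mathbb P_\tau$, the function $K$ vanishes almost surely on close pairs. The same holds under $\mathbb P_t$, which is absolutely continuous with respect to $\mathbb P_\tau$. As in Lemma 3.2(i), we get $0\le\mathbb E_tK\le4^{-d}$ for $t\le\tau$. On the other hand, $\mathbb E_1K\ge1/(2D)\ge1/(2N+2)$. This contradicts Lemma 3.4. $\square$

**Theorem 4.3 (Limit of sequential relaxations)** *For every $R$-round scheme of dimension $N$, there are an instance of at most $Rn(N+1)+m$ real orthogonal projectors and a choice of optimal solutions for which the returned design satisfies*
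$$\varphi_0(S)\le1200\,d\,\Big(\frac Rn+\frac nm\Big)\,\mathrm{OPT}.$$

**Proof.** Take $\tau=12dn/m$. The claim is trivial if $\tau>1/100$. Otherwise $l\ge m/(4n)$ and (3) holds. We build the instance while running the scheme, starting from the set $\mathcal U_0$ of all vectors with nonzero blocks.

In round $j$, apply Lemma 4.2 to $\mathcal U_{j-1}$ and the current feature map. Add $n$ copies of $M(v)$ for each $v$ in the resulting set $F_j$. Answer with weights which maximize the current criterion over the convex hull $C_j$ of the features of all the experiments added so far. Spreading these weights evenly over the copies keeps them at most $1$.

Choose a hemispace $H_j\supseteq C_j$ on which the criterion does not exceed this maximum. Lemma 4.2 gives a thick set $\mathcal U_j\subseteq\mathcal U_{j-1}$ whose features lie in $H_j$. All later experiments will come from $\mathcal U_j$, so the answer of round $j$ is optimal for the final instance.

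After the last round, add the experiments of $m$ successive vectors of $\mathcal U_R$. We choose each of their blocks outside the span of the corresponding blocks of the preceding ones, as long as this span is proper. This is possible because proper subspaces are null sets. These $m$ matrices have a nonsingular sum, and the first $n$ of them have a sum of rank $nl$. Hence $\mathrm{OPT}=nl$.

Every experiment in the supports comes from a vector close to one of $R$ frames of width at most $r$. Therefore
$$\varphi_0(S)\le Rrl+4\tau ln=\Big(32d\,\frac Rn+48d\,\frac nm\Big)\,nl .\qquad\square$$

**Remark 4.4** For $R\le n$ and $N\ge m(m+1)/2$, Theorem 4.3 is optimal up to a factor $O(d)$. One $D$-optimal design gives $n/(6m)$, by Proposition 2.2. On the other hand, let $X$ be the sum of the matrices selected so far. The relaxation with the single feature $T(M)=\operatorname{rank}(X+M)$ and $\Phi(z)=z$ has a greedy choice in its support. So $R$ rounds can perform $R$ greedy steps, which give the factor $1-(1-1/n)^R\ge(1-1/e)R/n$ [11]. In particular, when $dn=o(m)$, any scheme with a constant factor needs $\Omega(n/d)$ rounds, against $n$ for the greedy algorithm.
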